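# Nearly Minimax Partial-Label Learning with an Unknown Generation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In *partial-label learning* (PLL), a training instance comes with a set of labels that contains the correct one. The estimation error bound of Feng et al. for risk-consistent PLL, like its later extension to proper partial labels, concerns an estimator that is given the true class posterior. We prove bounds for learners that know neither the posterior nor the generation model. They hold for every instance-independent proper generation model, with stochastic labels and a misspecified model class. The rate is a *modulus of continuity* of the generation model, evaluated at $\sqrt{(d+k\log n)/n}$, for $n$ examples, $k$ classes and a model class of log-cardinality $d$. When $d\ge k\log n$, this rate is minimax optimal up to a universal constant for each generation model, even against learners that know that model. The term $k$ cannot be replaced by any smaller power of $k$. Under the Lipschitz assumption of Feng et al., we obtain the corresponding Rademacher bound with one more logarithmic factor. We also reduce the cost of a statistical query from $\alpha$-information-preserving coarse labels from $\widetilde O(k^4/(\alpha^2\varepsilon^3))$ to $\widetilde O(k/(\alpha^2\varepsilon^2))$ examples.

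## 1 Introduction

Weakly supervised learning trains predictors from annotations that are cheaper than exact labels. In PLL, the annotation is a set of candidate labels. Early theory [2, 3] assumed a bound on the ambiguity degree. Feng et al. [1] instead specified a uniform generation model for the candidate sets, and proved estimation error bounds for a risk-consistent and a classifier-consistent method. Wen et al. [5] allowed class-dependent generation, and Wu et al. [4] extended the risk-consistent bound to all *proper* generation models.

The risk-consistent estimators of [1, 4] weight the loss by the true posterior $p(y\mid x)$. Their implementations substitute the model's own output, which the bounds do not cover. Loss correction [6, 7] avoids the posterior but needs the generation model. To our knowledge, the strongest general guarantee that needs neither is due to Fotakis et al. [8], and it decays as $n^{-1/3}$.

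We show that both kinds of knowledge can be dropped at a small statistical cost. Our contributions are as follows.

- We construct an upper confidence bound on the classification risk from partially labeled data alone (Theorem 1). It improves the guarantee of [8] in both the number of classes and the accuracy.
- We derive estimation error bounds for the true risk, for classes of bounded growth (Theorem 2) and under the loss assumptions of [1] (Theorem 3).
- We prove a corresponding lower bound for every generation model (Theorem 4). In particular, the bound of [1] is unattainable without the posterior.
- We show that a nearly linear cost in the number of classes is unavoidable, and that no uniform rate exists for unknown instance-dependent models (Theorem 5).

## 2 Formulations

Throughout, $C$ denotes a universal constant that may change between occurrences, $k,n\ge2$, and $\delta\in(0,1)$. We assume the usual measurability conditions.

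**Learning with Ordinary Labels.** Let $(x,y)$ follow an unknown distribution on $\mathcal X\times[k]$ with class prior $\pi$. Let $\mathcal P$ be the probability simplex in $\mathbb R^k$, and write $\mu(Y)=\sum_{y\in Y}\mu_y$. For $g:\mathcal X\to\mathbb R^k$, put $R(g)=\mathbb E[g_y(x)]$.

A loss $\mathcal L$ defines loss vectors $\ell(u)=(\mathcal L(u,y))_{y\in[k]}$. A classifier $f$ has loss map $\ell_f=\ell\circ f$ and risk $R(\ell_f)$, which we abbreviate to $R(f)$. Let $f^\star$ minimize the risk over a class $\mathcal F$. The *estimation error* of $\widehat f$ is $R(\widehat f)-R(f^\star)$.

A class has *growth at most $N$* if it has at most $N$ different restrictions to any $2n$ instances. This covers finite classes, and zero-one loss classes of Natarajan dimension $d$ with $\log N\le d\log(2nk^2)$. For $\mathcal H_y=\{f_y:f\in\mathcal F\}$, let $\widehat{\mathfrak R}_n(\mathcal H_y)=\mathbb E_\sigma\sup_f\frac1n\sum_i\sigma_if_y(x_i)$, and let $\mathfrak R_n(\mathcal H_y)$ be its expectation.

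**Learning with Partial Labels.** The learner sees independent pairs $(x_i,Y_i)$ with $y_i\in Y_i\subseteq[k]$. For a $\rho$-Lipschitz loss bounded by $M$, Theorem 4 of [1] and its extension in [4] give an estimation error of order

$$\rho\sum_{y=1}^k\mathfrak R_n(\mathcal H_y)+M\sqrt{\frac{\log(2/\delta)}n}\tag{1}$$

for the posterior-weighted estimator. The classifier-consistent bound of [1] needs no posterior, but it controls a surrogate risk. The identification of that risk's minimizer with $f^\star$ requires $\mathcal F$ to represent the posterior.

**Learning with Corrupted and Coarse Labels.** For a known transition matrix, van Rooyen and Williamson [7] give upper bounds through the norm of a left inverse and lower bounds through a contraction coefficient. These do not match in general. For a single linear functional and a known channel, the minimax rate is a modulus of continuity [9, 10, 11].

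Fotakis et al. [8] let $Y$ be the cell containing $y$ in a random partition whose law is unknown. They call the model *$\alpha$-information preserving* if it multiplies total variation distances between label distributions by at least $\alpha$. They estimate $R(g)$ to accuracy $\varepsilon$, for one bounded $g$, from $\widetilde O(k^4/(\alpha^2\varepsilon^3))$ examples. For the class prior alone they obtain $\widetilde O(k/(\alpha^2\varepsilon^2))$.

## 3 Data Generation Model

### 3.1 Partially Labeled Data Distribution

A *generation model* is a row-stochastic matrix $Q$, with $p(Y\mid x,y)=Q_{yY}$ and $Q_{yY}=0$ for $y\notin Y$. It is *proper* if

$$Q_{yY}=c(Y)\,\mathbb I[y\in Y]\tag{2}$$

for some function $c$. This is the instance-independent case of properness [4], known in statistics as coarsening at random [12]. It includes uniform single and multiple complementary labels, and every model of [8]. The *uniform model* of [1] has $c(Y)=1/(2^{k-1}-1)$ for $\emptyset\ne Y\ne[k]$.

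Fix a norm on loss vectors with $\|v\|_\infty\le\|v\|\le\|v\|_1$. For nonnegative vectors $p,q$, define

$$D(p,q)=\sum_Y\frac{(p_Y-q_Y)^2}{p_Y+q_Y},\qquad H^2(p,q)=\sum_Y(\sqrt{p_Y}-\sqrt{q_Y})^2\le D(p,q),$$

where $0/0=0$. The *modulus* of $Q$ is

$$\omega(t)=\max\{\langle v,\mu-\nu\rangle:\ \|v\|\le1,\ \mu,\nu\in\mathcal P,\ D(\mu Q,\nu Q)\le t^2\}.\tag{3}$$

Two norms matter most.

- For arbitrary bounded losses, take $\|\cdot\|_\infty$. The modulus $\omega_{\rm b}$ maximizes $\|\mu-\nu\|_1$.
- For the zero-one loss, subtract the constant $1$ and take $\|\cdot\|_1$. Every loss vector then has norm one, and the modulus $\omega_{01}$ maximizes $\|\mu-\nu\|_\infty$.

**Lemma 1.** *Every generation model satisfies the following.*

1. *$\omega$ is nondecreasing and at most $2$. Also $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$, and $\omega(t)\ge t/\sqrt2$ for $t\le\sqrt2$.*
2. *If $Q$ is $\alpha$-information preserving, then $\omega(t)\le\sqrt2\,t/\alpha$.*
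3. *If $Q$ has rank $k$, then $\omega(t)=O(t)$. Otherwise $\omega(0)>0$.*
4. *In the uniform model, $\|\mu-\nu\|_2^2\le4D(\mu Q,\nu Q)$. Moreover $\omega_{01}(t)\le2t$ and $\min\{1,\sqrt k\,t/2\}\le\omega_{\rm b}(t)\le2\sqrt k\,t$.*

See Appendix A.1 for the proof.

### 3.2 Motivation

When $Q$ is known, the modulus controls the best trade-off between the bias and the second moment of a corrected loss. The next lemma is a bounded variant of the duality in [10, 11]. Squares of vectors are taken coordinatewise.

**Lemma 2.** *For every generation model, $v\in\mathbb R^k$ and $t\in(0,1]$, there is a function $\psi$ on label sets with $|\psi|\le1/2$ and*

$$\max_y\big\{|(Q\psi)_y-v_y|+(Q\psi^2)_y\big\}\le G(v):=3\|v\|\,\omega(t)+9\|v\|^2\frac{\omega(t)^2}{t^2}.$$

See Appendix A.2 for the proof. We aim to reproduce this trade-off without $Q$. We cannot first estimate $Q$ in total variation, because it has exponentially many columns and each observed set may occur only once.

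Some structure such as (2) is needed. Take one instance and the prior $(3/4,1/4)$. Let label 1 produce $\{1,2\}$ with probability $2/3$, and let the correct label be revealed in all other cases. Exchanging the two labels changes the best prediction but not the law of $Y$, although both generation models have full rank.

## 4 Consistent Methods

In this section $Q$ is proper and unknown. Put

$$L=\log(12n/\delta),\qquad\kappa=kL/n.$$

### 4.1 Risk Estimator

Let $\widehat\pi$ maximize $\prod_i\mu(Y_i)$ over $\mu\in\mathcal P$, as in [8, 12]. Define a $k\times n$ empirical transition matrix and a confidence set for the prior:

$$\widehat Q_{yi}=\frac{\mathbb I[y\in Y_i]}{n\,\widehat\pi(Y_i)},\qquad\Pi=\Big\{\mu\in\mathcal P:\prod_i\mu(Y_i)\ge e^{-kL}\prod_i\widehat\pi(Y_i)\Big\}.$$

The rows of $\widehat Q$ that belong to rare labels are unreliable. We therefore allow a *slack* $s\in[0,3]^k$, and charge for it according to the worst prior in $\Pi$. For $v\in[-1,1]^k$, define

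$$\tau_s(v)=\min_{\phi\in[-1,1]^n}\ \max_y\Big(|(\widehat Q\phi)_y-v_y|+(\widehat Q\phi^2)_y-s_y\Big)_+.\tag{4}$$

Let $\phi^s(v)$ be the minimizer of least Euclidean norm. The choice $\phi=0$ shows that $\tau_s(v)\le1$. For $g:\mathcal X\to[-1,1]^k$, define an estimate and a width:

$$\widehat R_s(g)=\frac1n\sum_i\phi^s_i(g(x_i)),\qquad W_s(g)=\frac1n\sum_i\tau_s(g(x_i))+\max_{\mu\in\Pi}\langle\mu,s\rangle.$$

Take the least-norm minimizer of the convex function $s\mapsto W_s(g)$, and round its coordinates up to multiples of $1/n$. Write $\widehat R(g)$ and $W(g)$ for the values at this point. Then $W(g)\le\min_sW_s(g)+1/n$.

Finally, let $\mathcal G$ be a class of maps $\mathcal X\to[-b,b]^k$ with growth at most $N$. Put $r=\kappa+\log(nN)/n$ and

$$U(g)=\min_{\beta\in\{b,2b,\dots,nb\}}\beta\Big[\widehat R(g/\beta)+120\big(W(g/\beta)+r\big)\Big].\tag{5}$$

Evaluating $U(g)$ involves only convex programs of dimension polynomial in $n$ and $k$. It uses no knowledge of $Q$, $\omega$ or $p(y\mid x)$.

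**Theorem 1.** *Suppose $\kappa\le1$. Fix $g^\star\in\mathcal G$, $t\in(0,1]$ and $\beta\in\{b,2b,\dots,nb\}$. With probability at least $1-9\delta$, we have $R(g)\le U(g)$ for all $g\in\mathcal G$, and*

$$U(g^\star)-R(g^\star)\le C\Big(\omega(t)\,\mathbb E\|g^\star(x)\|+\frac{\omega(t)^2}{t^2\beta}\,\mathbb E\|g^\star(x)\|^2+\beta r\Big).$$

Appendix B contains the proof. No lower bound on the class probabilities or on the singular values of $Q$ is required.

### 4.2 Estimation Error Bounds

Our first method returns a classifier that minimizes $U(\ell_f)$ over $f\in\mathcal F$.

**Theorem 2.** *Suppose $\|\ell_f(x)\|\le M$ for all $f\in\mathcal F$ and $x$, and $\{\ell_f:f\in\mathcal F\}$ has growth at most $N$. There is a learner such that, for every proper $Q$ and every distribution of $(x,y)$, with probability at least $1-\delta$,*

$$R(\widehat f)-R(f^\star)\le CM\,\omega\left(\sqrt{\frac{\log N+k\log(n/\delta)}n}\right).$$

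Our second method handles real-valued classes. It uses half of the data to decompose $\ell_f$ approximately into $O(\log n)$ increments from finite classes. It then minimizes the sum of their upper confidence bounds, computed on the other half.

**Theorem 3.** *Suppose $\|\ell_f(x)\|\le M$ for all $f\in\mathcal F$ and $x$, and $\|\ell(u)-\ell(u')\|\le\rho\|u-u'\|_2$ for $u,u'\in\mathbb R^k$. There is a learner using $2n$ examples such that, for every proper $Q$ and every distribution of $(x,y)$, with probability at least $1-\delta$,*

$$R(\widehat f)-R(f^\star)\le CM\log n\cdot\omega\left(\frac\rho M\sum_{y=1}^k\widehat{\mathfrak R}_n(\mathcal H_y)+\sqrt{\frac{k\log(n/\delta)}n}\right).$$

*The Rademacher complexities are computed on the first $n$ instances.*

Both theorems are proved in Appendix C. With $\|\cdot\|=\|\cdot\|_\infty$, the loss assumptions of Theorem 3 are exactly those of (1).

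By Lemma 1, $\mathbb E\,\omega(Z)\le2\omega(\mathbb EZ)$ for $Z\ge0$. Taking $\delta=1/n$ therefore gives the same bound in expectation, with $\mathfrak R_n$ in place of $\widehat{\mathfrak R}_n$. In particular, the method is consistent whenever $Q$ has rank $k$ and every $\mathfrak R_n(\mathcal H_y)$ tends to zero.

**Theoretical Comparison with Earlier Bounds.** Apply Theorem 1 to a single map $g$, with $b=1$, $t=\sqrt\kappa$ and $\beta=\lceil\omega_{\rm b}(t)/t^2\rceil$. In the setting of [8], Lemma 1 gives

$$0\le U(g)-R(g)\le C\sqrt\kappa/\alpha.$$

Thus $\widetilde O(k/(\alpha^2\varepsilon^2))$ examples answer a statistical query, a factor of about $k^3/\varepsilon$ fewer than in [8].

The modulus can also be much smaller than $t/\alpha$. In the uniform model, Lemma 1 forces $\alpha\le C/\sqrt k$. Theorem 2 nevertheless gives a zero-one estimation error of $C\sqrt{(\log N+k\log(n/\delta))/n}$.

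For the softmax cross-entropy loss used in [1], take $\|v\|=\min_a(|a|+\|v-a\mathbf 1\|_2)$. Then $\rho=2$, and $\omega(t)\le2t$ in the uniform model. With $M$ measured in this norm, Theorem 3 recovers the Rademacher term of (1) up to a factor $C\log n$, without the posterior.

## 5 Lower Bounds

The learners in this section may be randomized and may return classifiers outside $\mathcal F$.

**Theorem 4.** *Let $Q$ be any generation model, known to the learner, and let $1\le d\le n$.*

1. *There is a class of $2^d$ classifiers for which every learner has expected zero-one estimation error at least $\frac1{32}\omega_{01}(\sqrt{d/n})$ on some distribution.*
2. *There are a $1$-Lipschitz loss with values in $[0,1]$ and a class of $2^d$ classifiers, with $\sum_y\widehat{\mathfrak R}_n(\mathcal H_y)\le\sqrt{d/n}$ on every sample, for which the same holds with $\omega_{\rm b}$.*

See Appendix D.1 for the proof. For each proper $Q$, Theorem 2 with $\delta=1/n$ is therefore optimal up to a universal constant once $\log N\ge k\log n$. Theorem 3 is optimal for bounded losses up to a factor $C\log n$ when its Rademacher term dominates. Optimality here is in the worst case over classes of the given complexity.

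Theorem 4 also shows that rank $k$ is necessary for consistency. In the uniform model with $d=1$ and $n\ge k$, it gives the lower bound $\sqrt{k/n}/64$, whereas (1) would give $C/\sqrt n$. Hence no learner that sees only partial labels satisfies (1) with a constant independent of $k$.

**Theorem 5.** *Consider the zero-one loss and an unknown generation model.*

1. *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. For all large even $k$ and all $n\le k^{1-\gamma}$, there is a class of two classifiers for which every learner has expected estimation error at least $c_\gamma$, for some distribution and some proper $Q$ with $\omega_{\rm b}(t)\le2t$.*
2. *If $c(Y)$ in (2) may depend on $x$, then a positive universal lower bound holds for every $n$. This is so already for $k=2$ and two classifiers, with the label revealed with probability at least $1/2$ at every instance.*

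The proof, in Appendix D.2, adapts moment-matching constructions for missing data [14]. The second part is the PLL form of a phenomenon found by Robins and Ritov [15].

## 6 Conclusion

For instance-independent proper partial labels, a learner that knows neither the posterior nor the generation model attains the known-model minimax rate after $O(k\log n)$ is added to the complexity of the class. Three questions remain open. We do not know whether the logarithmic factors are necessary. We have not determined the exact rate when $\log N$ is much smaller than $k$. Our guarantees are statistical, and we do not claim that the search over $\mathcal F$ is efficient.

## A Proofs for the Data Generation Model

### A.1 Proof of Lemma 1

(1) Monotonicity is immediate, and $\langle v,\mu-\nu\rangle\le2\|v\|_\infty$. Shrinking $\mu,\nu$ towards their midpoint by the factor $1/\lambda$ divides $\mu-\nu$ by $\lambda$ and $D$ by $\lambda^2$. Hence $\omega(\lambda t)\le\lambda\omega(t)$. Since $D\le2$ on distributions, the choice $v=\mu=e_1$, $\nu=e_2$ gives $\omega(\sqrt2)\ge1$. The last claim follows by scaling.

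(2) By Cauchy–Schwarz, $\alpha\|\mu-\nu\|_1\le\|\mu Q-\nu Q\|_1\le\sqrt{2D(\mu Q,\nu Q)}$.

(3) A matrix of rank $k$ is $\alpha$-information preserving for some $\alpha>0$. Otherwise $wQ=0$ for some $w\ne0$. The coordinates of $w$ sum to zero because $Q$ is stochastic, so $w$ is a multiple of some $\mu-\nu$. Thus $\omega(0)>0$.

(4) For $w=\mu-\nu$ we have $\sum_Yw(Y)^2=2^{k-2}\|w\|_2^2$. Therefore $D\ge\frac12\sum_Yc(Y)w(Y)^2\ge\|w\|_2^2/4$, which gives both upper bounds.

For the lower bound, choose $z\in\{0,\pm1\}^k$ with zero sum and at most one zero entry. Put $\mu,\nu=(\mathbf 1\pm\lambda z)/k$ with $\lambda\in[0,1]$, so that $\|\mu-\nu\|_1\ge\lambda$. The average of $z(Y)^2$ over sets of size $m$ is at most $m$, and $\sum_Yc(Y)=2$. Hence

$$D(\mu Q,\nu Q)=\frac{2\lambda^2}k\sum_Yc(Y)\frac{z(Y)^2}{|Y|}\le\frac{4\lambda^2}k.$$

Take $\lambda=\min\{1,\sqrt k\,t/2\}$. ∎

### A.2 Proof of Lemma 2

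The quantity to be bounded is the maximum of

$$\langle\mu-\nu,v-Q\psi\rangle+\langle\mu+\nu,Q\psi^2\rangle$$

over $\mu,\nu\ge0$ with $\mu+\nu\in\mathcal P$. This expression is convex in $\psi$ and linear in $(\mu,\nu)$, and both domains are compact and convex. The minimax theorem therefore applies.

For $p=\mu Q$ and $q=\nu Q$, the minimizing $\psi$ is $(p-q)/(2(p+q))$, which lies in $[-1/2,1/2]$. The minimum is $\langle v,\mu-\nu\rangle-z^2/4$, where $z=\sqrt{D(p,q)}\le1$.

Let $m=\sum_y\mu_y$ and $\theta=2m-1$. The vectors $\mu'=\mu+(1-m)(\mu+\nu)$ and $\nu'=\nu+m(\mu+\nu)$ lie in $\mathcal P$, and

$$\mu-\nu=\mu'-\nu'+\theta(\mu+\nu),\qquad D(\mu'Q,\nu'Q)=(z^2-\theta^2)/2.$$

In particular $|\theta|\le z$. By Lemma 1,

$$\langle v,\mu-\nu\rangle\le\|v\|(\omega(z)+z)\le3\|v\|\,\omega(z)\le3\|v\|\,\omega(t)(1+z/t).$$

Subtracting $z^2/4$ and maximizing over $z$ gives $G(v)$. ∎

## B Proof of Theorem 1

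Note that $\kappa\le1$ implies $k\le n$.

### B.1 Two Preliminary Lemmas

The first lemma is symmetrization with a quadratic offset, in the spirit of [20].

**Lemma 3.** *Let $z_1,\dots,z_n$ be independent. Let $\mathcal U$ be a class of tuples $(u_1,\dots,u_n)$ of $[-1,1]$-valued functions. Suppose $(u_i(z_i),u_i(z_i'))_{i\le n}$ takes at most $N$ values over $\mathcal U$, for any fixed $z,z'$. Write $u_i$ for $u_i(z_i)$, and put $A=\log(N/\delta)$. With probability at least $1-3\delta$, all $u\in\mathcal U$ satisfy*

$$\Big|\sum_i(u_i-\mathbb Eu_i)\Big|\le4\sum_i\mathbb Eu_i^2+5A.\tag{6}$$

*If the functions are nonnegative, each of the following holds uniformly with probability at least $1-\delta$:*

$$\sum_iu_i\le3\sum_i\mathbb Eu_i+4A,\qquad\sum_i\mathbb Eu_i\le3\sum_iu_i+4A.\tag{7}$$

*Proof.* Let $u_i'$ be the value on an independent copy of $z_i$. Jensen's inequality and symmetrization give, for real $\lambda$,

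$$\mathbb E\sup_ue^{\sum_i[\lambda(u_i-\mathbb Eu_i)-\lambda^2(u_i^2+\mathbb Eu_i^2)]}\le\mathbb E\sup_ue^{\sum_i[\lambda\sigma_i(u_i-u_i')-\lambda^2(u_i^2+u_i'^2)]}\le N.$$

The last step sums over the at most $N$ patterns and uses $\cosh(\lambda(u-u'))\le e^{\lambda^2(u^2+u'^2)}$. By Markov's inequality, the first exponent is uniformly at most $A$ with probability at least $1-\delta$.

Taking $\lambda=\pm1/2$ and using $u_i^2\le u_i$ proves (7). Taking $\lambda=\pm1$, and applying the first inequality of (7) to the squares, proves (6). ∎

Define

$$\xi_i=\frac{\pi(Y_i)}{\widehat\pi(Y_i)},\qquad d_i=(\sqrt{\xi_i}-1)^2,\qquad\mathcal B=\{\mu\in\mathcal P:H^2(\mu Q,\pi Q)\le8\kappa\}.$$

Differentiating the log-likelihood at $\widehat\pi$ in the direction $e_y-\widehat\pi$ gives

$$(\widehat Q\mathbf 1)_y\le1\quad\text{for all }y.\tag{8}$$

The next lemma is a standard likelihood-ratio argument [13].

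**Lemma 4.** *With probability at least $1-2\delta$,*

$$\pi\in\Pi\subseteq\mathcal B,\qquad\frac1n\sum_id_i\le\kappa,\qquad\langle\pi,\mathbf 1-\widehat Q\mathbf 1\rangle\le\kappa.$$

*Proof.* Round each $\mu\in\mathcal P$ up to $\nu=\lceil n\mu\rceil/n$. There are at most $(n+1)^k$ such vectors, each of mass at most $1+k/n$. Since $Y$ has law $c(Y)\pi(Y)$,

$$\mathbb E\prod_i\frac{\nu(Y_i)}{\pi(Y_i)}\le e^k,\qquad\mathbb E\prod_i\sqrt{\frac{\nu(Y_i)}{\pi(Y_i)}}\le e^{k/2-nH^2(\nu Q,\pi Q)/2}.$$

By Markov's inequality and a union bound, with probability at least $1-2\delta$ every such $\nu$ satisfies

$$\sum_i\log\frac{\nu(Y_i)}{\pi(Y_i)}\le\min\{kL,\ 2kL-nH^2(\nu Q,\pi Q)\}.$$

Applying this to the rounding of $\widehat\pi$ shows that $\pi\in\Pi$.

If $\mu\in\Pi$, the left side is at least $-kL$ for its rounding $\nu$. Hence $H^2(\nu Q,\pi Q)\le3\kappa$. Also $H^2(\mu Q,\nu Q)\le k/n\le\kappa$, so $\mu\in\mathcal B$.

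Finally, (8) gives $\frac1n\sum_i\xi_i=\langle\pi,\widehat Q\mathbf 1\rangle\le1$, and $\pi\in\Pi$ gives $-\frac1n\sum_i\log\xi_i\le\kappa$. The remaining claims follow from $d_i\le\xi_i-1-\log\xi_i$ and $1-\xi_i\le-\log\xi_i$. ∎

### B.2 Validity of the Confidence Bound

Condition on $Y_1,\dots,Y_n$ in the event of Lemma 4, and write $\mathbb E_*$ for the conditional expectation. The maps $\phi^s$ and $\tau_s$ are now fixed, and the $x_i$ are independent.

By (2), the conditional law of $(x_i,y_i)$ is the law of $(x,y)$ given $y\in Y_i$. Consequently, for any bounded $u:\mathcal X\to\mathbb R^n$,

$$\frac1n\sum_i\xi_i\,\mathbb E_*u_i(x_i)=\mathbb E_{(x,y)}\big[(\widehat Qu(x))_y\big].\tag{9}$$

Let $g$ range over the rescaled class $\{g'/\beta\}$, with $g'\in\mathcal G$ and $\beta$ as in (5). Let $s$ range over its grid of $(3n+1)^k$ points. For the resulting classes, Lemma 3 applies with $A\le nr$. Put

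$$m_i=\mathbb E_*\phi_i^s(g(x_i)),\qquad V_i=\mathbb E_*\big[\phi_i^s(g(x_i))^2\big],$$

$$\bar\tau=\mathbb E_x\tau_s(g(x)),\qquad\widehat\tau=\frac1n\sum_i\tau_s(g(x_i)).$$

Equations (4) and (9) imply

$$\Big|\frac1n\sum_i\xi_im_i-R(g)\Big|+\frac1n\sum_i\xi_iV_i\le\bar\tau+\langle\pi,s\rangle.$$

We have $|\xi_i-1|\le2\sqrt{\xi_id_i}+d_i$ and $1\le2\xi_i+2d_i$. Since $m_i^2\le V_i\le1$, these give

$$|\xi_i-1|\,|m_i|\le\xi_iV_i+2d_i,\qquad V_i\le2\xi_iV_i+2d_i.$$

Combining the last two displays with (6), we obtain, with probability at least $1-3\delta$ and for all $g,s$,

$$|\widehat R_s(g)-R(g)|\le9\big(\bar\tau+\langle\pi,s\rangle\big)+15r.\tag{10}$$

Next apply (9) with $u_i=\tau_s\circ g$ for every $i$. By (8) and Lemma 4, its right side lies between $\bar\tau-\kappa$ and $\bar\tau$. Using $\xi_i\le2+2d_i$ and $1\le2\xi_i+2d_i$, we get

$$\bar\tau\le2\mathbb E_*\widehat\tau+3\kappa,\qquad\mathbb E_*\widehat\tau\le2\bar\tau+2\kappa.\tag{11}$$

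By (7), $\bar\tau\le6\widehat\tau+11r$ for all $g,s$, with probability at least $1-\delta$. Since $\pi\in\Pi$, (10) becomes

$$|\widehat R(g)-R(g)|\le120\big(W(g)+r\big).\tag{12}$$

This proves $R\le U$ on $\mathcal G$.

### B.3 A Slack Vector of Small Cost

We return to unconditional probabilities. To bound the width, we construct a slack vector that depends on the candidate sets and the true distribution, but not on the instances.

The set $\mathcal B$ is nonrandom, compact and convex, and it contains a strictly positive vector. Let $\bar\pi$ maximize $\sum_y\log\mu_y$ over $\mathcal B$, as in the usual analytic centre construction. First-order optimality gives

$$\sum_y\mu_y/\bar\pi_y\le k\quad\text{for all }\mu\in\mathcal B.\tag{13}$$

Call a nonempty set $Y$ *regular* if $\pi(Y)\ge\bar\pi(Y)/4$. Let $I$ be the indicator of the irregular sets. Put

$$\widetilde Q_{yi}=\frac{\mathbb I[y\in Y_i]}{n\pi(Y_i)},\qquad S=\{i:Y_i\text{ is regular and }\xi_i<1/2\},$$

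and define

$$s_y^\star=\min\Big\{3,\ (QI)_y+\frac{8L}{n\bar\pi_y}+\sum_{i\in S}\widetilde Q_{yi}\Big\}.$$

We claim that on the event of Lemma 4, outside a further event of probability at most $\delta$,

$$\max_{\mu\in\mathcal B}\langle\mu,s^\star\rangle\le C\kappa.\tag{14}$$

*The first two terms.* An irregular set satisfies $(\pi Q)_Y\le\big(\sqrt{(\bar\pi Q)_Y}-\sqrt{(\pi Q)_Y}\big)^2$. Hence $\langle\pi,QI\rangle\le8\kappa$. For $\mu\in\mathcal B$ it follows that

$$\langle\mu,QI\rangle\le2\langle\pi,QI\rangle+2H^2(\mu Q,\pi Q)\le32\kappa.$$

The second term contributes at most $8\kappa$ by (13).

*The third term.* Its contribution is $\frac1n\sum_{i\in S}\mu(Y_i)/\pi(Y_i)$. These ratios may be of order $k$, so a direct union bound would cost $k^2$. We instead split them into bounded layers. For $u\in\{0,\dots,k\}^k$, let

$$F_u(Y)=(1-I(Y))\Big(\frac{\sum_{y\in Y}u_y\bar\pi_y}{\pi(Y)}-4\Big)_+,\qquad u^-=(u-\mathbf 1)_+.$$

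The difference $F_u-F_{u^-}$ takes values in $[0,4]$. Recall that $\mathbb Ee^Z\le e^{2\mathbb EZ}$ for $Z\in[0,1]$. If $u$ has $j\ge1$ nonzero coordinates, then with probability at least $1-e^{-2jL}$,

$$\sum_i(F_u-F_{u^-})(Y_i)\le2n\,\mathbb E(F_u-F_{u^-})+8jL.$$

There are at most $k^{2j}$ such vectors, and $\sum_{j\ge1}k^{2j}e^{-2jL}\le\delta$. So all these inequalities hold together with probability at least $1-\delta$.

Sum them along the sequence $u,u^-,(u^-)^-,\dots,0$. The support sizes add up to $\|u\|_1$, and $F_0=0$. Therefore

$$\sum_iF_u(Y_i)\le2n\,\mathbb EF_u+8L\|u\|_1.$$

Given $\mu\in\mathcal B$, take $u_y=\lfloor\mu_y/\bar\pi_y\rfloor$. Then $\|u\|_1\le k$ by (13), and $\mu(Y)/\pi(Y)\le F_u(Y)+8$ on regular sets. Moreover,

$$\mathbb EF_u\le\sum_Y\big((\mu Q)_Y-4(\pi Q)_Y\big)_+\le4H^2(\mu Q,\pi Q)\le32\kappa.$$

Each $i\in S$ has $d_i\ge1/12$, so $|S|\le12n\kappa$. The third term is therefore at most $(96+64+8)\kappa$. This proves (14).

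### B.4 The Width of the Confidence Bound

Fix $v\in[-1,1]^k$ and take $\psi$ from Lemma 2. Let $\psi'=(1-I)\psi$, and define

$$\phi_i=\mathbb I[\xi_i\ge1/2]\,\frac{\psi'(Y_i)}{\xi_i}\in[-1,1],\qquad\chi_\pm=\pm\psi'+2\psi'^2.$$

Since $\widehat Q_{yi}=\xi_i\widetilde Q_{yi}$,

$$\pm(\widehat Q\phi)_y+(\widehat Q\phi^2)_y\le\sum_i\widetilde Q_{yi}\chi_\pm(Y_i)+\sum_{i\in S}\widetilde Q_{yi}.\tag{15}$$

The functions $\chi_\pm$ vanish on irregular sets and satisfy $|\chi_\pm|\le2|\psi'|\le1$. Hence the independent variables $Z_i=n\bar\pi_y\widetilde Q_{yi}\chi_\pm(Y_i)/4$ lie in $[-1,1]$, with

$$\mathbb EZ_i=\bar\pi_y(Q\chi_\pm)_y/4,\qquad\mathbb EZ_i^2\le\bar\pi_y(Q\chi_\pm^2)_y/4.$$

Use $e^z\le1+z+z^2$ on $[-1,1]$ and Markov's inequality. With probability at least $1-2ke^{-2L}\ge1-\delta/n$, for all $y$ and both signs,

$$\sum_i\widetilde Q_{yi}\chi_\pm(Y_i)\le\pm(Q\psi')_y+6(Q\psi'^2)_y+\frac{8L}{n\bar\pi_y}.$$

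Combine this with (15), Lemma 2 and $|Q\psi'-Q\psi|\le QI$. We obtain

$$|(\widehat Q\phi)_y-v_y|+(\widehat Q\phi^2)_y\le6G(v)+s_y^\star.$$

The truncation of $s^\star_y$ at $3$ is harmless, because the left side is at most $3$ by (8). Thus, for each fixed $v$,

$$\Pr\big[\tau_{s^\star}(v)>6G(v)\big]\le\delta/n.$$

Now let $g=g^\star/\beta$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ over the candidate sets, the set of $x$ with $\tau_{s^\star}(g(x))>6G(g(x))$ has probability at most $1/n$. For the pair $(g,s^\star)$ we then have

$$\bar\tau\le6\,\mathbb EG(g(x))+1/n.$$

Conditionally on the candidate sets, this pair is fixed. By (7) with $N=1$ and by (11), $\widehat\tau\le6\bar\tau+10\kappa$ with probability at least $1-\delta$. Together with (14) and $\Pi\subseteq\mathcal B$, this yields

$$W(g)\le W_{s^\star}(g)+1/n\le C\big(\mathbb EG(g(x))+\kappa\big).$$

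By (5) and (12), $U(g^\star)-R(g^\star)\le240\beta(W(g)+r)$. Substituting the definition of $G$ gives the stated bound. The failure probabilities in B.1–B.4 add up to $2\delta+4\delta+\delta+2\delta=9\delta$. ∎

## C Proofs of the Estimation Error Bounds

Rescale so that $M=1$. Replacing $\delta$ by $\delta/(Cn)$ keeps $L$ within a constant factor of $\log(n/\delta)$. By Lemma 1, it therefore suffices to prove the bounds with $L$ in place of $\log(n/\delta)$ and with failure probability $Cn\delta$.

If the number $\epsilon$ defined in either proof exceeds $1$, any $\widehat f\in\mathcal F$ satisfies the bound. We therefore assume $\epsilon\le1$, which implies $\kappa\le1$.

### C.1 Proof of Theorem 2

Put $\epsilon^2=\kappa+(\log N)/n$. Let $\widehat f$ minimize $U(\ell_f)$, with $b=1$. A minimizer exists because $U(\ell_f)$ takes finitely many values.

We have $r\le2\epsilon^2$ and $1/\sqrt2\le\omega(\epsilon)/\epsilon^2\le n$. Apply Theorem 1 with $g^\star=\ell_{f^\star}$, $t=\epsilon$ and $\beta=\lceil\omega(\epsilon)/\epsilon^2\rceil$. It gives

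$$R(\widehat f)\le U(\ell_{\widehat f})\le U(\ell_{f^\star})\le R(f^\star)+C\omega(\epsilon).\qquad∎$$

### C.2 Proof of Theorem 3

We use chaining with truncated increments, a classical device [19], and three published results.

- **Sudakov minoration** [16, Theorem 4.15]. If $T\subset\mathbb R^m$ satisfies $\mathbb E\sup_{z\in T}|\langle\sigma,z\rangle|\le A$, then for every $a>0$ it is covered by at most $\exp(CA^2/a^2)$ translates of $CAB_1+aB_2$. Here $B_p$ is the unit $\ell_p$ ball.
- **Vector contraction** [17]. Composing a vector-valued class with a real function that is $\lambda$-Lipschitz in the Euclidean norm gives empirical Rademacher complexity at most $\sqrt2\lambda$ times the sum of the coordinate complexities.
- **Uniform deviation** [18, Theorem 3.3]. For a class with values in $[0,2]$, with probability at least $1-\delta$, every expectation exceeds its sample mean by at most $2\widehat{\mathfrak R}_n+6\sqrt{\log(2/\delta)/(2n)}$.

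Let $x_1',\dots,x_n'$ be the first $n$ instances. Let $\epsilon$ be $\rho\sum_y\widehat{\mathfrak R}_n(\mathcal H_y)+\sqrt\kappa$, rounded up to a power of two. Define

$$J=2\log_2(1/\epsilon)\le\log_2n,\qquad b_j=2^{-j}/\epsilon\quad(0\le j\le J),\qquad h_b(z)=\min\{z,z^2/b\}.$$

On $[0,\infty)$ the function $h_b$ is nondecreasing and $2$-Lipschitz. It satisfies $h_b(z+z')\le4h_b(z)+4h_b(z')$ and $h_{b/2}\le2h_b$.

*Nets.* Translate the set $\{(\rho f_y(x_i'))_{i,y}:f\in\mathcal F\}$ so that it contains the origin. Sudakov minoration then applies with $A=2n\epsilon$. Take $a^2=n\epsilon b_j$, and choose one classifier from each occupied translate.

This gives $\mathcal F_j\subseteq\mathcal F$ with $\log|\mathcal F_j|\le Cn\epsilon/b_j$. Each $f$ has a representative $f^{(j)}\in\mathcal F_j$ such that, on the sample,

$$\rho(f-f^{(j)})=w+w',\qquad\|w\|_1\le Cn\epsilon,\qquad\|w'\|_2^2\le4n\epsilon b_j.$$

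The sample mean of $h_{b_j}(\|\ell_f-\ell_{f^{(j)}}\|)$ is therefore at most $\frac4n(\|w\|_1+\|w'\|_2^2/b_j)\le C\epsilon$.

The function $(u,u')\mapsto h_b(\|\ell(u)-\ell(u')\|)$ is $2\sqrt2\rho$-Lipschitz. Apply vector contraction and the uniform deviation bound to $\mathcal F\times\mathcal F$, for every power of two $b\in[n^{-1/2},n^{1/2}]$. This range contains all possible $b_j$. With probability at least $1-(1+\log_2n)\delta$,

$$\mathbb E\,h_{b_j}\big(\|\ell_f(x)-\ell_{f^{(j)}}(x)\|\big)\le C\epsilon\quad\text{for all }f,j.\tag{16}$$

*Increments.* Put $\Lambda_0^f=\ell_{f^{(0)}}$, and $\Lambda_j^f=\ell_{f^{(j)}}-\ell_{f^{(j-1)}}$ for $j\ge1$. Then $\mathbb E\,h_{b_j}(\|\Lambda_j^f\|)\le C\epsilon$. For $j\ge1$ this follows from (16), and for $j=0$ it follows from $b_0=1/\epsilon$.

The truncated increments $g_j^f=\Lambda_j^f\,\mathbb I[\|\Lambda_j^f\|\le b_j]$ thus satisfy

$$\|g_j^f\|\le\min\{2,b_j\},\qquad\mathbb E\|g_j^f\|^2\le C\epsilon b_j,\qquad\mathbb E\|\Lambda_j^f-g_j^f\|\le C\epsilon.$$

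Since $b_J=\epsilon$ and $z\le b+h_b(z)$, (16) also gives $\mathbb E\|\ell_f-\ell_{f^{(J)}}\|\le C\epsilon$. Hence

$$\Big|R(f)-\sum_{j=0}^JR(g_j^f)\Big|\le C(J+1)\epsilon\quad\text{for all }f.\tag{17}$$

*The learner.* Compute (5) on the second half of the data for the finite class $\{g_j^f:f\in\mathcal F\}$, with $b=b_j$. Call the result $U_j$. Return a classifier $\widehat f$ that minimizes $\sum_jU_j(g_j^f)$.

Condition on the first half. The $j$th class has log-cardinality at most $Cn\epsilon/b_j$, and $\kappa\le\epsilon^2\le\epsilon/b_j$. Its parameter $r$ is therefore at most $C\epsilon/b_j$.

Apply Theorem 1 with $g^\star=g_j^{f^\star}$, $t=\epsilon$ and $\beta=b_j\lceil\omega(\epsilon)/\epsilon\rceil$. This choice is allowed because $1/\sqrt2\le\omega(\epsilon)/\epsilon\le n$. Each of the three terms in that theorem is at most $C\omega(\epsilon)$. With probability at least $1-9(J+1)\delta$,

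$$\sum_jR(g_j^{\widehat f})\le\sum_jU_j(g_j^{\widehat f})\le\sum_jU_j(g_j^{f^\star})\le\sum_jR(g_j^{f^\star})+C(J+1)\omega(\epsilon).$$

Now use (17) and $\epsilon\le\sqrt2\,\omega(\epsilon)$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 4

We use Assouad's argument. Let $t=\sqrt{d/n}$. Suppose $\mu^+,\mu^-\in\mathcal P$ satisfy $D(\mu^+Q,\mu^-Q)\le t^2/4$. Suppose also that the excess losses of any prediction under $\mu^+$ and $\mu^-$ sum to at least $\eta$.

Let $x$ be uniform on $[d]$ and let $y\sim\mu^{\sigma_x}$, for uniformly random signs $\sigma\in\{\pm\}^d$. Changing one sign moves the law of one example by at most $1/(4n)$ in $H^2$. Since $H^2$ is subadditive over products and total variation is at most $H$, the two sample laws are within total variation $1/2$.

The average excess loss at each point is therefore at least $\eta/4$. This bounds the estimation error from below whenever $\mathcal F$ contains a Bayes classifier for every $\sigma$. It remains to achieve $\eta=\omega(t)/8$.

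(1) Take a maximizing pair in (3), with $\mu_a-\nu_a=\omega_{01}(t)$. Choose $a'\ne a$ with $\mu_{a'}\le\nu_{a'}$. Let $\zeta$ be the distribution on $\{a,a'\}$ with

$$\zeta_a-\zeta_{a'}=-\tfrac12(\mu_a-\mu_{a'}+\nu_a-\nu_{a'}).$$

Put $\mu^+=(\mu+\zeta+e_a+e_{a'})/4$ and $\mu^-=(\nu+\zeta+e_a+e_{a'})/4$. Then $D(\mu^+Q,\mu^-Q)\le t^2/4$.

Under both distributions, $a$ and $a'$ have mass at least $1/4$, and every other label has mass at most $1/4$. Label $a$ leads by at least $\omega_{01}(t)/8$ under $\mu^+$, and $a'$ does so under $\mu^-$. Take $\mathcal F=\{a,a'\}^{[d]}$.

(2) Take a maximizing pair for $\omega_{\rm b}(t)$. Let $A=\{y:\mu_y>\nu_y\}$ and $\theta=(\mu(A)+\nu(A))/2$. The distributions $\mu^+=(3\mu+\nu)/4$ and $\mu^-=(\mu+3\nu)/4$ satisfy

$$D(\mu^+Q,\mu^-Q)\le t^2/4,\qquad\mu^\pm(A)=\theta\pm\omega_{\rm b}(t)/8.$$

Let $\bar u$ be $u_1$ clipped to $[0,1]$, and define $\mathcal L(u,y)=\bar u\,\mathbb I[y\in A]+(1-\bar u)\theta$. The two excess losses sum to $\omega_{\rm b}(t)/8$.

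Let $\mathcal F$ consist of the maps whose first coordinate is $\{0,1\}$-valued and whose other coordinates vanish. If instance $j$ occurs $n_j$ times, then $\sum_y\widehat{\mathfrak R}_n(\mathcal H_y)\le\frac1n\sum_j\sqrt{n_j}\le\sqrt{d/n}$. ∎

### D.2 Proof of Theorem 5

Fix $m\ge1$. Give the point $\frac12+\frac j{2(m+1)}$ the weight $2^{-m}\binom{m+1}j$, for $0\le j\le m+1$. The even and the odd indices define two probability distributions on $[1/2,1]$.

A finite difference of order $m+1$ vanishes on polynomials of degree at most $m$, but not on $1/q$. The two distributions therefore share their first $m$ moments and have different means of $1/q$. Call them $\Gamma_\pm$, with means $a_+>a_-$ of $1/q$. Put $p=1/(a_++a_-)\le1/2$. Then $pa_\pm=1/2\pm\theta$, where $\theta\in(0,1/2)$ depends only on $m$.

(1) Let $K=k/2$, let $x$ be uniform on $[K]$, and name the labels $(x,\pm)$. The two classifiers are $f_\pm(x)=(x,\pm)$. Choose a uniform sign $\sigma$, and draw $q_1,\dots,q_K$ independently from $\Gamma_\sigma$.

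Given $x$, the label is $(x,+)$ with probability $p/q_x$, and $(x,-)$ otherwise. It is revealed with probability $q_x$. Otherwise $Y=\{(x,+),(x,-)\}$. This generation model depends only on the label and is proper. Its singleton columns give $D(\mu Q,\nu Q)\ge\|\mu-\nu\|_1^2/4$, so $\omega_{\rm b}(t)\le2t$.

The three possible candidate sets at $x$ have probabilities $p$, $q_x-p$ and $1-q_x$, which are affine in $q_x$. The sample laws under the two signs therefore agree on the event that no instance occurs more than $m$ times. Their total variation distance is at most $n^{m+1}/K^m$.

A test instance occurs in the sample with probability at most $n/K$. If it does not, then $q_x$ is independent of the sample given $\sigma$. Any prediction other than $f_\sigma(x)$ then has expected loss at least $2\theta$ above that of $f_\sigma(x)$. The average estimation error is thus at least

$$\theta\big(1-n^{m+1}/K^m\big)-2n/K.$$

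Choose $m$ with $\gamma(m+1)>1$. For $n\le k^{1-\gamma}$ and large $k$, this expression is at least $\theta/2$.

(2) Use the same construction with $m=1$, with the two labels $\pm$ shared by all instances, and with the two constant classifiers. The revelation probability $q_x$ now depends on the instance. The same lower bound holds, and $K$ can be taken arbitrarily large for any given $n$. ∎
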